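# Limits of Pseudo-Data Injection from a Rationality Prior in CLO Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear optimization (CLO) with bandit feedback, Soucar and Edmonds repair a lack of coverage by injecting pseudo-data chosen from the *rationality* of the logging policy, a normalized measure of its regret. Any such injection ends with the plug-in policy of a single cost function. We determine how much of the logger's quality this policy can keep with high probability, in the worst case over well-specified, convex, finite-dimensional cost classes with bounded true costs.

For shortest paths in an acyclic network, and for other binary action sets in standard form, the optimal large-sample ratio of learned regret to logger regret is exactly $w$, the size of the largest minimal cut. The lower bound holds with probability at least $1/w$ for every plug-in learner whose knowledge consists of the data distribution, the rationality, and the expected best and worst costs. A matching injection needs no coverage or margin condition. On the $5\times5$ grid, $w=12$.

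The obstruction persists for the class of all affine cost functions. With finitely supported contexts, a two-stage network of width $w\ge4$ forces the ratio $w-2$ with probability at least $w^{-3}$.

## 1 Introduction

A decision maker in CLO sees a context $X\in\mathbb R^c$, picks an action $z$ from a finite set $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$ for a random cost vector $Y$. Write $f_0(x)=\mathbb E[Y\mid X=x]$ and

$$r(g,y)=g^\top y-\min_{z\in\mathcal Z}g^\top z .$$

The goal is a policy with small regret $\mathrm{Reg}(\pi)=\mathbb E[r(f_0(X),\pi(X))]$. The running example is a driver choosing a route, where $\mathcal Z$ consists of the indicator vectors of the $s$–$t$ paths in a network.

Under bandit feedback [11], the learner has $n$ independent records $(X_i,Z_i,C_i)$ from a distribution $P$. The action $Z$ comes from a logging policy $\pi_{\log}$, and only the total cost $C=Y^\top Z$ is recorded. We assume ignorability, $\mathbb E[C\mid X,Z]=Z^\top f_0(X)$, and write $\mathrm{Reg}(\pi_{\log})=\mathbb E[r(f_0(X),Z)]$. We do not assume coverage, so $P$ need not determine the costs of routes that past drivers avoided. One may still believe that those drivers chose well. This paper measures what that belief can guarantee.

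### 1.1 Background: rationality priors & the plug-in step

Let

$$m_-=\mathbb E\Big[\min_{z\in\mathcal Z} f_0(X)^\top z\Big],\qquad m_+=\mathbb E\Big[\max_{z\in\mathcal Z} f_0(X)^\top z\Big],$$

and assume $m_-<m_+$. Soucar and Edmonds [18] define the rationality of a policy as

$$R_\pi=1-\frac{\mathrm{Reg}(\pi)}{m_+-m_-}\in[0,1].$$

They add synthetic records in uncovered directions, each with the constant cost

$$M^*=R_{\pi_{\log}}m_++(1-R_{\pi_{\log}})m_- . \tag{1}$$

They then fit a cost function $f$ from a class $\mathcal F$ and return its *plug-in policy* $\pi_f(x)\in\arg\min_z f(x)^\top z$. As in [11], we break ties by a fixed total order on $\mathcal Z$ and write $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.

Theorem 3.5 of [18] bounds the regret with probability $1-\delta$ through an estimation term and a bias term. The bias term does not depend on $\delta$, but it need not be small even for an optimal logger. The experiments in [18] are more encouraging: injection beats regularization once the rationality exceeds roughly $1/2$. One would therefore hope for a better injection whose bias is controlled by $1-R_{\pi_{\log}}$. We ask: **how much of the logger's rationality can any pseudo-data injection guarantee to retain?**

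Section 2 gives two lower bounds. Section 3 gives an injection that matches the first exactly. Section 4 evaluates the answer on the grid used in [18] and shows that the rule (1) falls short of it.

### 1.2 Background: learning from suboptimal demonstrations

Apprenticeship learning matches a suboptimal demonstrator by returning a mixture of policies [1, 12, 19]. Online inverse optimization does so with a sequence of cost vectors [2, 17]. The offline corollary in [17] returns one vector, but it controls the suboptimality loss rather than the regret of the plug-in policy.

Decision guarantees for a single vector are known under further assumptions, such as an optimal demonstrator [7] or the existence of a vector whose solutions dominate the demonstrations [14]. Kim et al. [13] use declared suboptimality levels to constrain the set of feasible rewards. In multiclass classification, requiring the output to lie in the hypothesis class can raise the sample complexity [4].

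Our question differs in two respects. We compare one plug-in policy with an arbitrary demonstrator, and the loss we identify persists with unlimited data. To our knowledge, the optimal ratio in this setting has not been determined before.

We borrow several tools. The parameter $w$ is the *parallel width* of Deligkas and Meir [5], also used in flow decomposition [8]. Lemma A.1(ii) is an instance of bottleneck duality [6]. Our upper bound fits a smoothed response to the logged actions, as in maximum-entropy and Fenchel–Young methods [3, 15, 20]. Its new ingredient is a choice of smoothing that controls the regret of the *unsmoothed* policy with the optimal constant.

## 2 Lower bounds for pseudo-data injection

We allow the learner more information than a practitioner would have.

**Definition 2.1** (Informed learner). *An informed learner for $\mathcal F$ is a possibly randomized rule that receives the sample, the distribution $P$, and the numbers $R_{\pi_{\log}},m_-,m_+$, and returns a policy in $\Pi_{\mathcal F}$. Instances are indistinguishable if they share $P,R_{\pi_{\log}},m_-$ and $m_+$.*

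This covers regularization and every injection computed from these inputs, followed by least squares or by any score-based objective of [11]. It excludes priors with further knowledge of $f_0$. An example of the latter is the correction term in the proof of [18, Theorem 3.5], which uses the true best and worst actions.

Throughout, $K$ denotes the convex hull of $\mathcal Z$.

**Definition 2.2** (Width). *A set $\mathcal Z\subseteq\{0,1\}^d$ with at least two actions is standard if every coordinate is used by some action and $K=\{y\ge0:Ay=b\}$ for some $A,b$. A cut is a set of coordinates that meets the support of every action. The width $w$ is the largest size of an inclusion-minimal cut.*

Multi-armed problems, assignment problems, and shortest path problems in acyclic networks are standard once unused coordinates are deleted.

### 2.1 Lower bound given a linear cost class

**Theorem 2.3.** *Let $\mathcal Z$ be standard with width $w$, and let $1-1/w\le R<1$. There are a linear space $\mathcal F$ of dimension at most $w$ and $w$ indistinguishable instances with the following properties. Each has $f_0\in\mathcal F$, finitely many contexts, noiseless costs, and a deterministic logger of rationality $R$. Every $\pi\in\Pi_{\mathcal F}$ satisfies*

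$$\mathrm{Reg}(\pi)\ge w\,\mathrm{Reg}(\pi_{\log}),\qquad\text{equivalently}\qquad R_\pi\le 1-w(1-R), \tag{2}$$

*on at least one instance. For every informed learner and every sample size, there is an instance on which the output satisfies (2) with probability at least $1/w$.*

In these instances, one unknown element of a minimal cut is expensive. The logger spreads its traffic evenly over the cut, while a plug-in policy must commit to some element. At $R=1-1/w$, the learned policy can be the worst policy there is.

**Remark 2.4** (Margins). *For $1-1/w<R<1$ and any $\varepsilon>0$, the theorem holds with $w-\varepsilon$ in place of $w$ in (2) and with a unique optimal action at every context. These instances satisfy the margin condition [18, Assumption 3.1] for every exponent, with a suitable constant.*

### 2.2 Lower bound given all affine cost functions

The class in Theorem 2.3 shares parameters across arcs. The synthetic experiments of [18] instead give every arc its own affine function of the context. The next result shows that this freedom can save almost nothing.

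**Theorem 2.5.** *Let $\mathcal Z$ be the set of $s$–$t$ paths in an acyclic network. Suppose that, for some node $v$, the $s$–$v$ paths have a minimal cut of size $k\ge4$ and there are at least two $v$–$t$ paths. Let $\mathcal F$ be the class of all affine maps $\mathbb R^c\to\mathbb R^d$, where $c=(k-1)^2$.*

*There are $k(k-1)(k-2)$ indistinguishable instances, each with $f_0\in\mathcal F$, finitely many contexts, noiseless nonnegative costs, and a deterministic logger, such that every $\pi\in\Pi_{\mathcal F}$ satisfies*

$$\mathrm{Reg}(\pi)\ge(k-2)\,\mathrm{Reg}(\pi_{\log})>0$$

*on at least one instance. For every informed learner and every sample size, this occurs with probability at least $k^{-3}$ on some instance.*

For example, a network of $k$ parallel arcs followed by two parallel arcs has width $w=k$, so the ratio is at least $w-2$.

In the construction, a context records that road $l$ is closed and that the driver takes road $i$. The contexts are positioned so that no affine cost function reproduces all of the driver's choices. Yet any single departure from those choices can be penalized while charging the driver only a $1/(k-2)$ share of the penalty. The choice after node $v$ hides this charge from the recorded totals.

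## 3 A matching pseudo-data injection

Set $\kappa=w$ if $\mathcal Z$ is standard, and $\kappa=\dim K+1$ for any other finite $\mathcal Z$. The upper bound rests on a deterministic statement: one cost function competes with the logged actions under all costs in a convex class simultaneously.

**Proposition 3.1.** *Let $\mathcal G\subseteq(\mathbb R^d)^n$ be nonempty and convex, and let $z_1,\dots,z_n\in\mathcal Z$. There is $\hat g\in\mathcal G$ such that, for every choice of $\hat z_i\in\arg\min_{z\in\mathcal Z}\hat g_i^\top z$,*

$$\sum_{i=1}^n r(h_i,\hat z_i)\le\kappa\sum_{i=1}^n r(h_i,z_i)\qquad\text{for all }h\in\mathcal G. \tag{3}$$

For convex $\mathcal F$, apply the proposition to $\mathcal G=\{(f(X_i))_{i\le n}:f\in\mathcal F\}$ and $z_i=Z_i$. Inject the records

$$\mathcal D_{pd}=\big\{(X_i,\,Z_i,\,2Z_i^\top\hat g_i-C_i)\big\}_{i\le n}+\big\{(X_i,\,e_j,\,e_j^\top\hat g_i)\big\}_{i\le n,\ j\le d}, \tag{4}$$

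where $e_j$ is a standard basis vector and $+$ denotes concatenation. The second group restores coverage at every observed context.

**Theorem 3.2.** *Let $\mathcal Z$ be finite and let $\mathcal F$ be a convex subset of a $p$-dimensional space of functions. Assume that $f_0\in\mathcal F$ and that $\max_z r(f_0(X),z)\le D$ almost surely. Let $\tilde f$ be any least-squares fit in $\mathcal F$ to the sample augmented by (4). With probability at least $1-\delta$,*

$$\mathrm{Reg}(\pi_{\tilde f})\le\underbrace{\kappa\,(1-R_{\pi_{\log}})(m_+-m_-)}_{\kappa\,\mathrm{Reg}(\pi_{\log})}+\underbrace{D\sqrt{\frac{8p\log(n|\mathcal Z|^2)}{n}}+(\kappa+1)D\sqrt{\frac{\log(2/\delta)}{2n}}}_{\text{estimation error}} .$$

The first term involves no coverage eigenvalue, margin constant, or parameter count, and it vanishes for an optimal logger. The injection does not need to know the rationality. Combining the two directions answers our question.

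**Corollary 3.3.** *Let $\mathcal Z$ be standard with width $w$, and let $R\in[0,1]$. Call $\rho$ guaranteed if every convex finite-dimensional $\mathcal F$ has an informed learner $\hat\pi$ such that $\Pr(R_{\hat\pi}<\rho)\to0$ as $n\to\infty$, on every instance with bounded $f_0\in\mathcal F$ and $R_{\pi_{\log}}\ge R$. The supremum of the guaranteed values is*

$$\max\{0,\ 1-w(1-R)\}.$$

## 4 Examples

### 4.1 Constant-cost injection

The rule (1) achieves no finite ratio, even with two actions. Let $\mathcal Z=\{e_1,e_2\}$ and $X\in\{0,1\}$, with $\Pr(X=0)=\varepsilon\in(0,1)$. Take noiseless costs $f_0(x)=(Lx,Lx+1)$ with $L=2/\varepsilon$. The logger always plays $e_1$, so its rationality is $1$ and $M^*=m_+=L-1$.

The uncovered direction is $e_2$. Its mean cost equals $M^*$, so the construction in [18] adds no correction term. Population least squares over affine functions returns $(Lx,L-1)$, whose policy picks the wrong action at $x=1$. That policy has rationality $\varepsilon$. On the same instance, the injection (4) has rationality tending to $1$.

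### 4.2 Widths of common action sets

**Proposition 4.1.** *The $5\times5$ grid with arcs directed right and down has width $12$. It satisfies the hypothesis of Theorem 2.5 with $k=8$.*

| Action set | Optimal ratio $w$ | Corollary 3.3 is positive exactly when |
|---|---|---|
| $d$ arms | $d$ | $R>1-1/d$ |
| $5\times5$ grid | $12$ | $R>11/12$ |
| $m\times m$ assignment | $\lfloor(m+1)^2/4\rfloor$ | $R>1-1/\lfloor(m+1)^2/4\rfloor$ |

The first row shows that $\dim K+1$ is the best ratio depending only on the dimension. The last row follows from the Frobenius–König theorem: a set of entries meets every permutation exactly when it contains an $a\times b$ block with $a+b=m+1$.

On the grid of [18], a logger of rationality $0.95$ supports a guarantee of $0.4$ and no more. If only full affine classes are considered, with unrestricted context dimension, the optimal ratio on this grid lies between $6$ and $12$.

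## 5 Discussion & limitations

For standard action sets, the width determines what a rationality prior guarantees after the plug-in step. The results have four limitations.

First, the lower bounds concern high-probability guarantees for one policy in $\Pi_{\mathcal F}$, the form of guarantee studied in [18]. They do not rule out matching the logger in expectation or by a mixture, and they do not contradict good performance on typical instances.

Second, the exact constant is a worst case over convex classes. Theorem 2.5 treats the full affine class, but it uses finitely many contexts in dimension $(k-1)^2$ and has a smaller failure probability. We have not determined the ratio for affine costs with Gaussian contexts.

Third, the injection (4) serves to prove tightness. Its fit ignores the recorded costs, and we make no running-time claim. For standard sets and compact classes, the approximate version (6) below is obtained from a convex program.

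Fourth, convexity cannot be dropped. Take two equally likely contexts and a logged action of cost $0$. Let the only other action have costs $(-\varepsilon,1)$ or $(1,-\varepsilon)$ across the two contexts, and let $\mathcal F$ contain just these two possibilities. They are indistinguishable, and the wrong choice has regret ratio $1+1/\varepsilon$.

## References

[1] P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

[2] A. Bärmann, S. Pokutta, and O. Schneider. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.

[3] M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 21, 2020.

[4] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[5] A. Deligkas and R. Meir. Directed graph minors and serial-parallel width. arXiv:1711.01806.

[6] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory*, 8, 1970.

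[7] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.

[8] A. Grigorjew, W. Jiamjitrak, B. Mumey, and A. I. Tomescu. Width parameters for minimum flow decomposition. arXiv:2409.20278.

[9] B. Grünbaum. Measures of symmetry for convex sets. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

[10] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 1966.

[11] Y. Hu, N. Kallus, X. Mao, and Y. Wu. Contextual linear optimization under partial feedback. arXiv:2405.16564.

[12] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[13] K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903.

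[14] A. Kitaoka. Outperformance inverse optimization: Learning objective functions that outperform agent decisions. arXiv:2610.09890.

[15] Z. Li, Y. Wu, J. Chen, and X. Mao. A Fenchel–Young loss approach to data-driven inverse optimization. arXiv:2502.16120.

[16] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[17] S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349.

[18] J. Soucar and R. Edmonds. Pseudo-data injection for CLO bandit problems. Manuscript, University of Southern California.

[19] U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.

[20] B. Ziebart, A. Maas, J. A. Bagnell, and A. Dey. Maximum entropy inverse reinforcement learning. *AAAI*, 2008.

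# Appendix

## A Proofs

### A.1 Facts about standard action sets

**Lemma A.1.** *Let $\mathcal Z$ be standard with width $w$.*

*(i) Some $u\in\mathbb R^d$ satisfies $u^\top z=1$ for all $z\in\mathcal Z$.*

*(ii) For every $y\in K$, some $z\in\mathcal Z$ satisfies $y\ge z/w$ coordinatewise.*

*(iii) $w\ge2$.*

*Proof.* (i) The set $K$ is bounded and has at least two points, so it is not a cone. Hence $b\ne0$, and $u=A^\top b/\|b\|_2^2$ works. In particular $0\notin\mathcal Z$, so cuts exist.

(ii) Otherwise $\{j:y_j<1/w\}$ is a cut. It contains a minimal cut $H$, and $\sum_{j\in H}y_j<|H|/w\le1$. But $\sum_{j\in H}z_j\ge1$ for every action, and hence for every point of $K$.

(iii) Suppose $w=1$, and let $y$ be the midpoint of two distinct actions. By (ii), $y-z\ge0$ for some action $z$. Since $A(y-z)=0$ and $K$ is bounded, $y=z$. This is impossible because $y$ is not binary. ∎

### A.2 Proof of Theorem 2.3 and Remark 2.4

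*Proof of Theorem 2.3.* Relabel coordinates so that $[w]=\{1,\dots,w\}$ is a minimal cut. By minimality, for each $x\in[w]$ there is an action $z^{(x)}$ that meets the cut only in $x$.

Give each context $x\in[w]$ probability $1-R$, and give context $0$ the remaining probability. The logger plays $z^{(x)}$ at $x\in[w]$ and $z^{(1)}$ at $0$. For $j\in[w]$, instance $j$ has $Y=f^j(X)$, where

$$f^j(x)=e_j+\mathbf 1\{x\ne j\}\,u\quad(x\in[w]),\qquad f^j(0)=e_2+u .$$

Let $\mathcal F$ be the span of $f^1,\dots,f^w$.

The recorded cost is always $1$, so $P$ does not depend on $j$. We have $r(f^j(x),z)=z_j$ for $x\in[w]$, and the logger is optimal at $0$. Its regret is therefore $\Pr(X=j)=1-R$. At every context the best and worst costs differ by $1$. Thus $m_-=R$, $m_+=R+1$, and $R_{\pi_{\log}}=R$ in every instance.

On $[w]$, each $f\in\mathcal F$ is a fixed vector plus a context-dependent multiple of $u$. Hence $\pi_f$ plays one action $z$ throughout $[w]$. This action uses some $j$ in the cut, and in instance $j$ the policy has regret at least $w(1-R)$. This proves (2).

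An informed learner's output has the same law in all $w$ instances, and every possible output satisfies (2) in one of them. So some instance has failure probability at least $1/w$. ∎

*Proof of Remark 2.4.* Choose $\xi$ so that the values $\xi^\top z$, $z\in\mathcal Z$, are distinct and have range $1$. Fix a small $\eta\in(0,1)$ and put $g^j=e_j+\eta\xi$. Then $g^j$ has a unique minimizer and $|r(g^j,z)-z_j|\le\eta$.

Give each $x\in[w]$ probability $\rho=(1-R)/(1+2w\eta)$, cost vector $g^j$, and logged action $z^{(x)}$. These contexts contribute between $\rho(1-\eta)$ and $\rho(1+w\eta)$ to the logger's regret. This falls short of $1-R$ by a positive amount that is $O(\eta)$. They contribute at most $w\rho(1+\eta)\le w(1-R)<1$ to $m_+-m_-$.

Split the remaining probability equally between two new contexts, with cost vectors $a_j\xi$ and $b_j\xi$. The logger maximizes $\xi^\top z$ at the first and minimizes it at the second. Choose $a_j>0$ to make its total regret $1-R$. For small $\eta$, we can then choose $b_j>0$ to make $m_+-m_-=1$. Finally, add at every context the multiple of $u$ that makes $C=1$.

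The instances are indistinguishable and have unique optimal actions. A policy induced by their span is again constant on $[w]$, so it has regret at least $w\rho(1-\eta)$ in one instance. This tends to $w(1-R)$ as $\eta\to0$. If $\gamma_0>0$ is the smallest optimality gap, the margin condition holds with any exponent $\alpha$ and constant $\gamma_0^{-\alpha}$. ∎

### A.3 Proof of Theorem 2.5

*Proof.* **The subnetwork.** Number the arcs of the minimal cut $1,\dots,k$. After deleting them, let $S$ be the set of nodes reachable from $s$, and $T$ the set of nodes that can reach $v$. These sets are disjoint, and by minimality every cut arc goes from $S$ to $T$. As in [5], fix an out-tree on $S$ rooted at $s$ and an in-tree on $T$ rooted at $v$. Let $\sigma_m$ be the $s$–$v$ path that uses cut arc $m$ and otherwise follows the trees.

Choose two $v$–$t$ paths $\zeta,\zeta'$ that separate once and coincide after they meet again. Let $a$ be an arc used only by $\zeta$, and $a'$ an arc used only by $\zeta'$. Let $G'$ be the union of all these paths. By acyclicity its two parts share only $v$, so its $s$–$t$ paths are exactly the concatenations $\sigma_m\zeta$ and $\sigma_m\zeta'$.

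**The contexts.** Let $\Omega=\{(i,l)\in[k]^2:i\ne l\}$ and $N=k(k-1)$. The pairs with second entry $l$ form *column $l$*, whose indicator is $\chi_l$. Define $\nu(i,l)\in\mathbb R^k$ by

$$\nu_i(i,l)=-(k-2),\qquad \nu_l(i,l)=0,\qquad \nu_m(i,l)=1\quad(m\notin\{i,l\}),$$

and set

$$V=\Big\{h\in\mathbb R^\Omega:\ \sum_{\omega\in\Omega}h(\omega)\nu(\omega)=0\Big\}.$$

The vectors $\nu$ in each column sum to zero. So $V$ contains every $\chi_l$, and hence the constants.

Let $W$ be the space of vectors in $\mathbb R^k$ with coordinate sum zero, and let $W_l=\{y\in W:y_l=0\}$. The vectors in column $l$ lie in $W_l$. They span it, because $\nu(i,l)-\nu(i',l)=(k-1)(e_{i'}-e_i)$. Also $W_l+W_{l'}=W$ for $l\ne l'$. It follows that $\dim V=N-(k-1)=c$, and that the following two statements hold.

- **(E1)** If $\sum_\omega h(\omega)\nu_j(\omega)=0$, then $h$ can be changed on column $j$ alone to give an element of $V$.
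- **(E2)** Any $h\in\mathbb R^\Omega$ can be changed on any two prescribed columns to give an element of $V$.

Take a basis $\phi_1,\dots,\phi_c$ of $V$, and let $X$ be uniform on the points $x_\omega=(\phi_1(\omega),\dots,\phi_c(\omega))$. These points are distinct: by (E2) and $k\ge4$, some element of $V$ separates any two given pairs. The restrictions of affine functions to these points are exactly the elements of $V$. We identify $x_\omega$ with $\omega$.

Write $\zeta_l=\zeta$ for $l\le2$ and $\zeta_l=\zeta'$ for $l\ge3$. At context $(i,l)$, the logger plays $\sigma_i\zeta_l$.

**The logger is not a plug-in policy.** Suppose that $\pi_f$ agrees with the logger on $\Omega$ for some affine $f$. Let $g_m(\omega)$ be the cost of $\sigma_m$ under $f(x_\omega)$. Then $g_m\in V$, and optimality gives $g_m(i,l)\ge g_i(i,l)$ for all $m$. By the definition of $V$,

$$0=\sum_{m=1}^k\sum_{\omega\in\Omega}g_m(\omega)\nu_m(\omega)=\sum_{(i,l)\in\Omega}\ \sum_{m\notin\{i,l\}}\big(g_m(i,l)-g_i(i,l)\big).$$

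Every summand is therefore zero. In particular, $\sigma_1\zeta'$ and $\sigma_2\zeta'$ are both optimal at $(1,3)$ and at $(2,3)$. The logger picks the first at $(1,3)$ and the second at $(2,3)$, which no fixed tie-breaking order permits.

**The instances.** An instance is indexed by a context $\omega^*=(i^*,l^*)$ and a cut arc $j\notin\{i^*,l^*\}$. Put

$$h(i,l)=\mathbf 1\{(i,l)=\omega^*\}+\frac{\mathbf 1\{i=j\}}{(k-1)(k-2)},\qquad \beta(i,l)=1-\frac{\mathbf 1\{i=j\}}{(k-1)(k-2)}.$$

There are $k-1$ contexts with $i=j$, so $\sum_\omega h(\omega)\nu_j(\omega)=1-1=0$. By (E1), some $\tilde h\in V$ agrees with $h$ outside column $j$. By (E2), some $\tilde\beta\in V$ agrees with $\beta$ on columns $1,2$, and some $\tilde\beta'\in V$ agrees with $\beta$ on all other columns.

For a parameter $L$, assign the following noiseless costs. Each lies in $V$ and is therefore affine in the context.

| Arc | Cost |
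|---|---|
| cut arc $j$ | $\tilde h+L\chi_j$ |
| cut arc $m\ne j$ | $L\chi_m$ |
| $a$ | $\tilde\beta+L(1-\chi_1-\chi_2)$ |
| $a'$ | $\tilde\beta'+L(\chi_1+\chi_2)$ |
| other arcs of $G'$ | $0$ |
| arcs outside $G'$ | $L$ |

Call an arc *closed* at a context if its coefficient of $L$ there is $1$. For all sufficiently large $L$, every closed arc costs at least $2$ and all costs are nonnegative.

At $(i,l)$, the paths without closed arcs are $\sigma_m\zeta_l$ for $m\ne l$. Their costs are

$$\beta(i,l)+\mathbf 1\{m=j\}\,h(i,l).$$

So the optimal cost is $\beta(i,l)\le1$. Since $i^*\ne j$, the logger always pays exactly $1$. Consequently,

$$\mathrm{Reg}(\pi_{\log})=\frac1{N(k-2)},\qquad m_-=1-\frac1{N(k-2)}$$

in every instance, and all instances have the same $P$.

In each instance, $m_+$ is continuous in $L$ and tends to infinity with $L$. We may therefore choose a sufficiently large $L$ for each instance so that all have the same $m_+$. They are then indistinguishable.

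**The regret of a plug-in policy.** Every $\pi\in\Pi_{\mathcal F}$ differs from the logger at some context $\omega^*=(i^*,l^*)$. If it uses a closed arc there, its excess cost there is at least $1$ in every instance. Otherwise it plays $\sigma_j\zeta_{l^*}$ for some $j\notin\{i^*,l^*\}$, and its excess cost in instance $(\omega^*,j)$ is $h(\omega^*)=1$. In either case, some instance has

$$\mathrm{Reg}(\pi)\ge\frac1N=(k-2)\,\mathrm{Reg}(\pi_{\log}).$$

There are $k(k-1)(k-2)<k^3$ instances, so the probability statement follows as in Appendix A.2. ∎

### A.4 Proof of Proposition 3.1

We first construct a continuous substitute for the minimizer.

**Lemma A.2.** *For every $\varepsilon>0$ and every bounded $B\subset\mathbb R^d$, there is a continuous map $\Psi:\mathbb R^d\to K$ such that:*

*(a) $r(g,\Psi(g))\le\varepsilon$ for all $g\in B$;*

*(b) $r(h,\hat z)\le(\kappa+\varepsilon)\,r(h,\Psi(g))$ for all $g,h\in\mathbb R^d$ and all $\hat z\in\arg\min_{z\in\mathcal Z}g^\top z$.*

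*Proof for standard $\mathcal Z$.* Choose $q\ge1$ so that $\kappa'=w\,d^{1/(q+1)}\le w+\varepsilon$. For $\tau>0$, define

$$\Psi(g)=\operatorname*{argmin}_{y\in K,\ y>0}\Big\{g^\top y+\frac\tau q\sum_{j=1}^d y_j^{-q}\Big\}.$$

The average $\bar y$ of all actions is strictly positive, so the feasible set is nonempty. The objective is strongly convex there and diverges when a coordinate tends to zero. Hence $\Psi$ is well defined and Lipschitz.

Let $\hat z$ minimize $g^\top z$. Comparing $\Psi(g)$ with $(1-\gamma)\hat z+\gamma\bar y$, for $\gamma\in(0,1)$, gives

$$r(g,\Psi(g))\le\gamma\,r(g,\bar y)+\frac\tau q\sum_j(\gamma\bar y_j)^{-q}.$$

Choosing first $\gamma$ and then $\tau$ small proves (a).

For (b), write $y=\Psi(g)$. Since $y>0$, the gradient $g-\tau(y_j^{-q-1})_j$ is orthogonal to $\ker A$. Its inner product is therefore the same with every action, so $\hat z$ also minimizes $\sum_j z_jy_j^{-q-1}$ over $\mathcal Z$. By Lemma A.1(ii), this minimum is at most $d\,w^{q+1}$. Every coordinate used by $\hat z$ thus has $y_j\ge1/\kappa'$.

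It follows that $y'=(\kappa'y-\hat z)/(\kappa'-1)$ is nonnegative and satisfies $Ay'=b$, so $y'\in K$. Since $r(h,\cdot)$ is affine and nonnegative on $K$,

$$\kappa'r(h,y)-r(h,\hat z)=(\kappa'-1)\,r(h,y')\ge0 .$$

*Proof for other finite $\mathcal Z$.* Call $F\subseteq\mathcal Z$ a face if it is the set of minimizers of some linear function. Let $m_F$ be the centroid of its convex hull. Define continuous weights

$$\psi_F(g)=\max\{0,\ \varepsilon-r(g,m_F)\}\cdot\min_{z\in\mathcal Z\setminus F}r(g,z),$$

where the second factor is $1$ if $F=\mathcal Z$. The weight is positive when $F$ is the set of minimizers of $g$. So $\Psi=\sum_F\psi_Fm_F/\sum_F\psi_F$ is well defined and continuous.

If $\psi_F(g)>0$, then $r(g,m_F)<\varepsilon$ and every minimizer $\hat z$ of $g$ belongs to $F$. The Minkowski–Radon inequality (see [9]) states that a nonnegative affine function on an $\ell$-dimensional compact convex set is at most $\ell+1$ times its value at the centroid. Hence $r(h,\hat z)\le(\dim K+1)\,r(h,m_F)$. Averaging over $F$ proves (a) and (b). ∎

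*Proof of Proposition 3.1.* Suppose first that $\mathcal G$ is compact. Take $\Psi$ from Lemma A.2, with $B$ containing every component of every element of $\mathcal G$. We use the standard existence argument for variational inequalities [10]. By Brouwer's theorem, the map

$$g\mapsto\mathrm{Proj}_{\mathcal G}\big((g_i+\Psi(g_i)-z_i)_{i\le n}\big)$$

has a fixed point $\hat g\in\mathcal G$. The optimality condition for Euclidean projection gives

$$\sum_i(h_i-\hat g_i)^\top\big(\Psi(\hat g_i)-z_i\big)\le0\qquad(h\in\mathcal G). \tag{5}$$

For standard $\mathcal Z$, $\Psi$ is the gradient of the concave optimal value in its definition, so (5) is the first-order condition of a convex program.

By (5) and property (a),

$$\sum_i h_i^\top\big(\Psi(\hat g_i)-z_i\big)\le\sum_i\hat g_i^\top\big(\Psi(\hat g_i)-z_i\big)\le\sum_i r\big(\hat g_i,\Psi(\hat g_i)\big)\le n\varepsilon .$$

The left side equals $\sum_i r(h_i,\Psi(\hat g_i))-\sum_i r(h_i,z_i)$. Property (b) now gives, for all $h\in\mathcal G$ and all choices of minimizers $\hat z_i$,

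$$\sum_i r(h_i,\hat z_i)\le(\kappa+\varepsilon)\Big(\sum_i r(h_i,z_i)+n\varepsilon\Big). \tag{6}$$

For general $\mathcal G$, take a dense sequence in $\mathcal G$, and let $\mathcal G_m$ be the convex hull of its first $m$ terms. Apply (6) to $\mathcal G_m$ with $\varepsilon=1/m$, obtaining $\hat g^{(m)}\in\mathcal G$.

The tuple of minimizer sets of $\hat g^{(m)}_1,\dots,\hat g^{(m)}_n$ has finitely many possible values, so one value occurs infinitely often. Let $\hat g$ be any $\hat g^{(m)}$ with that tuple. Taking limits along this subsequence proves (3) for every term $h$ of the dense sequence. Continuity in $h$ extends it to all of $\mathcal G$. ∎

### A.5 Proof of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* The sum of squared errors of $f$ on the augmented data is

$$\sum_i\Big[2\big(Z_i^\top(f(X_i)-\hat g_i)\big)^2+2\big(C_i-Z_i^\top\hat g_i\big)^2+\|f(X_i)-\hat g_i\|_2^2\Big].$$

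Since $\hat g\in\mathcal G$, a minimizer exists, and every minimizer satisfies $\tilde f(X_i)=\hat g_i$ for all $i$. Put $\ell_f(x)=r(f_0(x),\pi_f(x))\in[0,D]$. Taking $h_i=f_0(X_i)$ in (3) gives

$$\frac1n\sum_i\ell_{\tilde f}(X_i)\le\frac\kappa n\sum_i r(f_0(X_i),Z_i). \tag{7}$$

The actions of $\pi_f$ at $n$ given contexts are determined by the signs, in $\{-,0,+\}$, of $M=n\binom{|\mathcal Z|}2$ linear forms in $p$ parameters. The number of such sign vectors is at most

$$\sum_{j\le p}2^j\binom Mj\le(2M+1)^p\le(n|\mathcal Z|^2)^p .$$

We use the Rademacher bound together with Massart's lemma [16, Theorems 3.3 and 3.7]. Suppose a class of $[0,D]$-valued functions has at most $J$ restrictions to any $n$ points. Then, with probability at least $1-\delta/2$, every function in the class has mean at most its sample mean plus

$$D\sqrt{\frac{8\log J}{n}}+D\sqrt{\frac{\log(2/\delta)}{2n}} .$$

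Apply this to $\{\ell_f:f\in\mathcal F\}$ with $J=(n|\mathcal Z|^2)^p$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\frac1n\sum_i r(f_0(X_i),Z_i)\le\mathrm{Reg}(\pi_{\log})+D\sqrt{\frac{\log(2/\delta)}{2n}} .$$

Combining these two bounds with (7) proves the theorem. ∎

*Proof of Corollary 3.3.* The value $0$ is always guaranteed, and Theorem 3.2 guarantees every $\rho<1-w(1-R)$. No value above $1$ is guaranteed, which settles $R=1$.

For $R<1$, apply Theorem 2.3 with rationality $\max\{R,1-1/w\}$. There are finitely many instances. So on one of them, for infinitely many $n$, the learner has $R_{\hat\pi}\le\max\{0,1-w(1-R)\}$ with probability at least $1/w$. No larger value is guaranteed. ∎

### A.6 Proof of Proposition 4.1

*Proof.* Label the grid and its upper-left $4\times4$ subgrid as follows.

```
S S S S T        S S S T
S T S T T        S T S T
S T S S T        S T S T
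S T S T T        T T T T
T T T T T
```

In each picture, every $S$-node is reachable from the upper-left corner through $S$-nodes, and every $T$-node reaches the lower-right corner through $T$-nodes. The arcs from $S$ to $T$ therefore form a minimal cut. There are $12$ such arcs on the left and $8$ on the right. Two paths lead from the lower-right corner $v$ of the subgrid to $t$, so Theorem 2.5 applies with $k=8$.

For the upper bound, let $H$ be any minimal cut of the full grid. After deleting $H$, let $S$ be the set of nodes reachable from $s$, and $T$ the set of nodes that can reach $t$. By minimality every arc of $H$ goes from $S$ to $T$, so $H$ is exactly the set of arcs leaving $S$. Let $m$ be the number of arcs entering $S$.

Out-degree exceeds in-degree by $2$ at $s$, by $1$ at six other boundary nodes, and nowhere else. Summing over $S$ gives $|H|-m\le8$.

Both $S$ and $T$ are connected as undirected graphs. So is the complement of $S$: a path from $s$ to any node outside $S$ enters $T$ when it last leaves $S$. At least $25-2=23$ of the $40$ arcs therefore lie within $S$ or within its complement, which gives $|H|+m\le17$.

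Adding the two inequalities yields $2|H|\le25$, so $|H|\le12$. ∎
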